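# Sharp Generalisation Bounds for Inductive Matrix Completion under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the worst-case generalisation error of inductive matrix completion when each observation may depend on all earlier ones. (1) For the nuclear norm constraint we prove a sample complexity of $O(d^{3/2}\sqrt r)$, where $d$ is the dimension of the side information and $r$ is the rank. This removes both the logarithmic factors and the independence assumption from the main theorem of Ledent, Alves, Lei and Kloft. (2) The result is a special case of one inequality, valid for all core matrices at once and governed by an explicit function of their singular values. We prove a matching lower bound for every choice of singular values. (3) A Gaussian perturbation of the empirical risk minimiser attains the nuclear norm rate online for losses of bounded variation. Even without side information, this closes the logarithmic gap in the regret bound of Hazan, Kale and Shalev-Shwartz.

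## 1 Introduction

In matrix completion (MC), one predicts the entries of an $m\times n$ matrix from $N$ observed ones. In *inductive matrix completion* (IMC), users and items also have feature vectors, the rows of $X\in\mathbb R^{m\times d_1}$ and $Y\in\mathbb R^{n\times d_2}$. The predictors have the form $XMY^\top$, usually with a nuclear norm constraint $\|M\|_*\le\mathcal M$.

Let $d=\max(d_1,d_2)$, let $\mathbf x,\mathbf y$ bound the norms of the rows of $X,Y$, and let the loss be $\ell$-Lipschitz and bounded by $b$. For i.i.d. observations from an arbitrary distribution, Ledent et al. [1, Theorem 3.1] bound the expected excess risk of the empirical risk minimiser by

$$O\left(\Psi\sqrt{\frac{\ell b\,\mathbf{xy}\mathcal M\sqrt d}{N}}+\frac b{\sqrt N}+\frac{\ell\,\mathbf{xy}\mathcal M+\ell}{N}\log(2d)\right),\tag{1}$$

where $\Psi\ge\sqrt{\log(2d)}+\sqrt{\log N}$ is a logarithmic quantity. A matrix of rank $r$ with entries in $[-1,1]$ has nuclear norm at most $d\sqrt r$, so (1) corresponds to about $d^{3/2}\sqrt r\log d$ samples.

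This leaves three questions. The first is whether $\Psi$ is needed: it is absent in MC [3], and its removal for general side information is left open in [1, Appendix J.2]. The second is whether independence is needed, since a recommender system chooses what to display on the basis of the ratings it has already collected. The third is which function of $M$ really governs the error.

We answer all three. Our contributions are the following.

1. We prove a generalisation bound for arbitrary side information, bounded Lipschitz losses and arbitrarily dependent observations. For $\ell=b=\mathbf x=\mathbf y=1$, the complexity of a matrix with singular values $s_j$ is
$$d\sum_j g(s_j^2/d),\qquad g(a)=(1+a)\log(1+a)-a\log a .$$
2. We deduce (1) without $\Psi$, without its last term and without independence. We obtain similar bounds for Schatten quasi-norms.
3. We show that this complexity is optimal for every spectrum.
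4. We give an online algorithm whose regret has no logarithmic factor.

Section 2 discusses earlier work and Section 3 states the results. The proofs are in the appendices.

## 2 Related work

**Independent sampling.** Chiang et al. [2] proved IMC bounds corresponding to $d^2r$ samples. For MC, Shamir and Shalev-Shwartz [3] obtained $d^{3/2}\sqrt r$, and Hazan et al. [4] proved a matching lower bound. The polynomial factor in (1) therefore cannot be improved on the nuclear norm ball. Ledent and Alves [5] treated Schatten quasi-norms in MC, up to logarithms. Later work on side information concerns low noise [6], estimated or inexact features [7, 8] and richer models [9]. To our knowledge (1) remains the best distribution-free bound for its problem, and it is the rate quoted in [7, 9].

**Dependent sampling.** Hazan et al. [4] bound the regret of online MC with convex losses and bounded entries, and Herbster et al. [10] give online guarantees with side information. General uniform laws for martingales were developed in [11, 12, 13]. The usual route from linear predictors to Lipschitz losses is the contraction lemma, which [1] also uses, but its sequential version must lose logarithmic factors in general [14].

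Table 1: Sample complexity for $\|M\|_*\le d\sqrt r$, omitting the dependence on the accuracy.

| | Side information | Sampling | Samples |
|---|---|---|---|
| [3] | identity | i.i.d. | $d^{3/2}\sqrt r$ |
| [4] | identity | online, convex loss | $d^{3/2}\sqrt r\log d$ |
| [2] | arbitrary | i.i.d. | $d^2r$ |
| [1] | arbitrary | i.i.d. | $d^{3/2}\sqrt r\log d$ |
| This paper | arbitrary | arbitrary process | $d^{3/2}\sqrt r$ |

**Borrowed techniques.** We use sequential symmetrisation [11] and PAC-Bayesian chaining [15]. Our priors on predictable sequences play the role of the fractional covers of [12, 13]. Log-determinants are familiar from Gaussian process regret bounds [16] and from priors favouring low rank [17]. The last step of Lemma A.2 is the triangular-coupling proof of Talagrand's transport inequality [18]. Our lower bound repeats each query and follows the majority label, as in [19]. The algorithm is Follow the Perturbed Leader [20], analysed with a monotonicity argument of the kind used in [21, 22].

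## 3 Main results

**Notation.** The rows of $X$ and $Y$ satisfy $\|x_i\|\le\mathbf x$ and $\|y_j\|\le\mathbf y$. The observations $\omega_o=(i_o,j_o,G_o)$, $o=1,\dots,N$, consist of an entry and a real label. *Their joint law is arbitrary.* The loss $l(z,G)$ is measurable, $\ell$-Lipschitz in $z$, and satisfies $|l|\le b$. Writing $l(M;\omega_o)=l(x_{i_o}^\top My_{j_o},G_o)$, we define

$$\widehat L(M)=\frac1N\sum_{o=1}^N l(M;\omega_o),\qquad L(M)=\frac1N\sum_{o=1}^N\mathbb E\big[l(M;\omega_o)\mid\omega_1,\dots,\omega_{o-1}\big].$$

Thus $L$ is the risk under the average of the sampling distributions actually used. For i.i.d. data it is the usual expected loss, as in [1].

We write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values, $\|M\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants. Put $\kappa=\ell\,\mathbf{xy}/b$ and

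$$\mathcal D(M)=d\sum_j g\!\left(\frac{\kappa^2s_j(M)^2}{d}\right),\qquad g(a)=\log(1+a)+a\log\Big(1+\frac1a\Big)=\int_0^1\log\Big(1+\frac aq\Big)dq.\tag{2}$$

The function $g$ is increasing and concave, with $g(0)=0$.

### 3.1 Guarantees for arbitrary sampling processes

**Theorem 3.1.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $M\in\mathbb R^{d_1\times d_2}$ satisfies*

$$|L(M)-\widehat L(M)|\le Cb\sqrt{\frac{\mathcal D(M)+\log(2/\delta)}{N}}.\tag{3}$$

*Furthermore, for every set $\mathcal K$ of matrices,*

$$\mathbb E\sup_{\mathcal K}|L-\widehat L|\le Cb\sqrt{\frac{1+\sup_{\mathcal K}\mathcal D}{N}}.$$

The proof is in Appendix A. Since $\log(1+a)\le\sqrt a$, we have $g(a)\le2\sqrt a$, and hence $\mathcal D(M)\le2\kappa\sqrt d\,\|M\|_*$. The excess risk of an empirical minimiser is at most twice the uniform deviation, which gives the following.

**Corollary 3.1.** *Let $\widehat M$ minimise $\widehat L$ subject to $\|M\|_*\le\mathcal M$. With probability at least $1-\delta$,*

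$$L(\widehat M)\le\inf_{\|M\|_*\le\mathcal M}L(M)+C\sqrt{\frac{\ell b\,\mathbf{xy}\mathcal M\sqrt d}{N}}+Cb\sqrt{\frac{\log(2/\delta)}N}.$$

Other constraints are handled in the same way. From $\log(1+a)\le a^\theta/\theta$ for $0<\theta\le1$ we get

$$\mathcal D(M)\le\frac{4\kappa^p}{p(2-p)}\,d^{1-p/2}\sum_js_j(M)^p\qquad(0<p<2).$$

For fixed $p$ and $\kappa$, the constraint $\sum_js_j^p\le r^{1-p/2}d^p$ therefore needs $O(r^{1-p/2}d^{1+p/2})$ samples. This is the rate of [5], now without logarithms, with side information and without independence.

No constraint has to be chosen in advance. If $\operatorname{pen}(M)$ denotes the right side of (3), then on the event (3) a minimiser of $\widehat L+\operatorname{pen}$ has risk at most $\inf_M[L(M)+2\operatorname{pen}(M)]$. This penalty is not convex. For $\kappa=1$ and a comparator of rank $r$ with entries in $[-1,1]$, concavity gives $\mathcal D(M)\le dr\,(1+\log(1+d/r))$.

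**Remark on the proof technique.** The proof in [1] separates orientations of high and low variance, using rotations computed from the sampling distribution. Here the orientations are random and are only revealed over time. We use a Cholesky factorisation of the Gram matrix of the observed features, whose $o$-th row is known as soon as the $o$-th entry is chosen. This gives predictable approximations of $XMY^\top$ at every resolution. The main point is that *all resolutions together* consume only a constant multiple of the trace of the Gram matrix (inequality (A.5)). An integral of worst-case entropies, as in [13], pays for the trace at each resolution and would not give the exact function $g$.

### 3.2 Optimality for every spectrum

Fix $d_1,d_2,\mathbf x,\mathbf y,\ell,b$. Let $\mathfrak G_N(\mathcal K)$ be the supremum of $\mathbb E\sup_{\mathcal K}|L-\widehat L|$ over all side information, losses and sampling processes with these parameters.

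Given $s_1\ge\dots\ge s_\rho>0$ with $1\le\rho\le\min(d_1,d_2)$, put $s_j=0$ for $j>\rho$ and

$$\mathcal K_s=\{M:\ s_j(M)\le s_j\text{ for all }j\},\qquad\mathcal D_s=d\sum_jg(\kappa^2s_j^2/d).$$

**Theorem 3.2.** *If $d\ge2$ and $N\ge2(\rho d+\mathcal D_s)$, then*

$$cb\sqrt{\frac{1+\mathcal D_s}N}\le\mathfrak G_N(\mathcal K_s)\le Cb\sqrt{\frac{1+\mathcal D_s}N}.$$

*The lower bound holds already for binary labels and the absolute loss of the prediction clipped to the range of the labels.*

For the nuclear norm ball this gives three regimes. We write $\asymp$ for equality up to universal constant factors.

**Corollary 3.2.** *Let $d\ge2$, $d'=\min(d_1,d_2)$, $t=\kappa\mathcal M>0$ and*

$$D=\begin{cases}t^2\log(ed/t^2),&t\le\sqrt d,\\ t\sqrt d,&\sqrt d\le t\le d'\sqrt d,\\ d_1d_2\log\big(et/(d'\sqrt d)\big),&t\ge d'\sqrt d.\end{cases}$$

*For $N\ge C(d+D)$ we have $\mathfrak G_N(\{\|M\|_*\le\mathcal M\})\asymp b\sqrt{(1+D)/N}$.*

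Both results are proved in Appendix B.

### 3.3 The cost of adaptivity

The summand $a\log(1+1/a)$ in (2) is caused by dependence alone, as the next result shows (proof in Appendix C).

**Proposition 3.3.** *For i.i.d. observations, (3) holds with $\mathcal D(M)$ replaced by $d\log\det(I+\kappa^2M^\top M/d)$.*

This quantity is at most $\kappa^2\|M\|_{\rm Fr}^2$. For $1\le t\ll\sqrt d$, adaptive sampling is therefore strictly harder than independent sampling, by a factor of order at least $\log(ed/t^2)$. In the middle regime, which contains the usual scaling $t=d\sqrt r$ for square core matrices, adaptivity costs only a constant: the i.i.d. lower bound of [4] is already of order $t\sqrt d$.

### 3.4 An online variant

Let $\mathcal K$ be a nonempty compact subset of $\{\|M\|_*\le\mathcal M\}$. Consider an arbitrary fixed sequence of matrices $A_o=x_{i_o}y_{j_o}^\top$ and losses $\phi_o$. Assume that $\phi_o$ is $\ell$-Lipschitz and has total variation at most $v$ on an interval containing $\{\langle M,A_o\rangle:M\in\mathcal K\}$. For instance, a loss with values in $[0,b]$ that is monotone on each side of the label has $v\le2b$.

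The learner draws a matrix $\Xi$ with independent standard Gaussian entries. Before seeing round $o$, it plays

$$M_o\in\operatorname*{arg\,min}_{M\in\mathcal K}\ \sum_{o'<o}\phi_{o'}(\langle M,A_{o'}\rangle)-\sigma\langle\Xi,M\rangle,\qquad\sigma=\sqrt{\frac{N\ell v\,\mathbf{xy}}{\mathcal M\sqrt d}}.\tag{4}$$

**Theorem 3.3.** *The predictions (4) satisfy*

$$\mathbb E\sum_{o=1}^N\phi_o(\langle M_o,A_o\rangle)-\min_{M\in\mathcal K}\sum_{o=1}^N\phi_o(\langle M,A_o\rangle)\le3\sqrt{\ell v\,\mathbf{xy}\mathcal M\sqrt d\,N}.$$

The proof is in Appendix D. The setting of [4] has identity side information, $m\le n$, convex losses and entries restricted to $[-1,1]$. There $v\le2\ell$ and (4) is a convex program. Their regret bound is $2\ell\sqrt{2\mathcal M\sqrt{m+n}\log(2(m+n))N}$. Ours is $3\ell\sqrt{2\mathcal M\sqrt n\,N}$, which is six times their lower bound $\ell\sqrt{\mathcal M\sqrt n\,N/2}$.

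## 4 Conclusion

Inductive matrix completion with a nuclear norm constraint has the same $d^{3/2}\sqrt r$ sample complexity as ordinary matrix completion, and this rate requires no independence. More generally, $\mathcal D$ describes the worst-case generalisation error under adaptive sampling for every spectrum. The optimality statements concern the worst case over side information and sampling. Particular instances, and the distribution-dependent regularisers of [1], can admit smaller bounds.

# Supplementary Material

## A Proof of Theorem 3.1

**Preliminary discussion.** Replace $X,Y,M$ by $X/\mathbf x$, $Y/\mathbf y$, $\kappa M$, and the loss by $l(bz/\ell,G)/b$. We may then assume $\mathbf x=\mathbf y=\ell=b=1$, and we do so in Appendices A–C. The standard facts (E1)–(E4) are stated in Appendix E.

We first reduce the theorem to a statement about random signs.

**Theorem A.1.** *Let $(\mathcal H_o)$ be a filtration and let $\epsilon_o$ be an $\mathcal H_o$-measurable fair sign independent of $\mathcal H_{o-1}$. Let the matrices $A_o$, with $\|A_o\|_{\rm Fr}\le1$, and the 1-Lipschitz functions $\phi_o:\mathbb R\to[-1,1]$ be $\mathcal H_{o-1}$-measurable. For each $u\ge1$, with probability at least $1-3e^{-u}$, every $M$ satisfies*

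$$F(M):=\sum_{o=1}^N\epsilon_o\phi_o(\langle M,A_o\rangle)\le C_2\sqrt{N(\mathcal D(M)+u)}.$$

*Proof of Theorem 3.1.* Let $p_o$ be the conditional law of $\omega_o$ given $\omega_1,\dots,\omega_{o-1}$. Generate the sample as follows. At step $o$, draw $\omega_o^+$ and $\omega_o^-$ independently from $p_o$, then draw a fair sign $\epsilon_o$, and set $\omega_o=\omega_o^{\epsilon_o}$ and $\omega_o'=\omega_o^{-\epsilon_o}$.

Given all previous steps, $\omega_o$ and $\omega'_o$ are independent with law $p_o$. Later steps use only the unprimed observations. Hence $\omega=(\omega_o)_o$ has the required law, and the conditional law of $\omega_o'$ given the whole of $\omega$ is $p_o$. With $F^\pm(M)=\sum_o\epsilon_o\,l(M;\omega_o^\pm)$, it follows that

$$N\big(\widehat L(M)-L(M)\big)=\mathbb E\big[F^+(M)-F^-(M)\mid\omega\big].$$

Let $\mathcal H_{o-1}$ be generated by $\omega_1^\pm,\dots,\omega_o^\pm$ and $\epsilon_1,\dots,\epsilon_{o-1}$. Theorem A.1 then applies to each of $\pm F^+$ and $\pm F^-$. Define

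$$Z^\pm=\sup_M\Big(\frac{|F^\pm(M)|}{\sqrt N}-C_2\sqrt{\mathcal D(M)}\Big)_+,\qquad Z=\sup_M\Big(\sqrt N\,|L(M)-\widehat L(M)|-2C_2\sqrt{\mathcal D(M)}\Big)_+.$$

These suprema are measurable by continuity in $M$. We have $\mathbb P(Z^\pm>C_2\sqrt u)\le6e^{-u}$ for $u\ge1$, so $\mathbb E\exp((Z^++Z^-)^2/C_3)\le2$ for some $C_3$. Since $Z\le\mathbb E[Z^++Z^-\mid\omega]$, Jensen's inequality gives $\mathbb E\exp(Z^2/C_3)\le2$. Markov's inequality yields (3), and $\mathbb EZ\le C$ yields the bound in expectation. ∎

Theorem A.1 rests on two deterministic lemmas. The first one describes core matrices to a given accuracy.

**Lemma A.1.** *There is a probability measure $\Pi$ on a countable subset of $\mathbb R^{d_1\times d_2}$ such that, for every $M$, some $V$ satisfies*

$$\log\frac1{\Pi(V)}+\|M-V\|_{\rm Fr}^2\le C_1\Big(1+d\sum_j\log\big(1+s_j(M)^2/d\big)\Big).$$

*Proof.* For an integer $h\ge1$ let $r_h=2^h\sqrt d$ and

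$$\mathcal A_h=\{\bar u\bar v^\top/r_h:\ \bar u\in\mathbb Z^{d_1},\ \bar v\in\mathbb Z^{d_2},\ \|\bar u\|,\|\bar v\|\le2r_h\}.$$

The unit cubes centred at points of $\mathbb Z^d$ of norm at most $2r_h$ lie in the ball of radius $3r_h$. Its volume is at most $(2\pi e/d)^{d/2}(3r_h)^d\le2^{5hd}$. Thus $|\mathcal A_h|\le2^{10hd}$.

Draw $k\ge0$ with probability $2^{-k-1}$. Then, $k$ times independently, draw $h\ge1$ with probability $2^{-h}$ and a uniform element of $\mathcal A_h$. Let $\Pi$ be the law of the sum of these $k$ matrices. If $V$ is a sum of elements of $\mathcal A_{h_1},\dots,\mathcal A_{h_k}$, then

$$\log_2\frac1{\Pi(V)}\le1+12d\sum_jh_j.$$

Take a singular value decomposition $M=\sum_js_ju_jv_j^\top$ and put $a_j=s_j^2/d$. For each $j$ with $a_j>1$, choose $h_j\ge1$ so that $r:=r_{h_j}$ satisfies $r/2<s_j\le r$. Round all coordinates of $s_ju_j$ and $rv_j$ to neighbouring integers, independently and without bias, to obtain $\bar u_j$ and $\bar v_j$. Then $B_j=\bar u_j\bar v_j^\top/r$ lies in $\mathcal A_{h_j}$, has mean $s_ju_jv_j^\top$, and satisfies

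$$\mathbb E\|B_j-\mathbb EB_j\|_{\rm Fr}^2\le\frac{(s_j^2+d/4)(r^2+d/4)-s_j^2r^2}{r^2}\le d.$$

The $B_j$ are independent, so some realisation of $V=\sum_{j:a_j>1}B_j$ has $\|M-V\|_{\rm Fr}^2\le d\sum_j\min(1,a_j)$. To conclude, use $\min(1,a_j)\le\log_2(1+a_j)$ and $h_j\le2\log_2(1+a_j)$. ∎

The second lemma describes the predictions of the remainder $M-V$ through a lower triangular map. Let $K=(\langle A_o,A_{o'}\rangle)_{o,o'\le N}$, with eigenvalues $\mu_1,\dots,\mu_N$. For $\lambda>0$ write

$$K+\lambda I=T_\lambda T_\lambda^\top,\qquad\nu(\lambda)=\sum_{o=1}^N\Big[\log\Big(1+\frac{\mu_o}\lambda\Big)-\frac{\mu_o}{\mu_o+\lambda}\Big],$$

where $T_\lambda$ is lower triangular with positive diagonal. Row $o$ of $T_\lambda$ depends only on $A_1,\dots,A_o$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$.

**Lemma A.2.** *(i) The function $\nu$ is nonnegative and nonincreasing, and $\int_0^\infty\nu(\lambda)\,d\lambda=\operatorname{Tr}K\le N$. In particular $\nu(N)\le1$.*

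*(ii) For every matrix $W$ and every $\lambda>0$, there is a law $Q$ on $\mathbb R^N$ such that, with $f=(\langle W,A_o\rangle)_o$,*

$$2\,\mathrm{KL}(Q\|\gamma)\le\|W\|_{\rm Fr}^2+\nu(\lambda),\qquad\mathbb E_{z\sim Q}\big\|(T_\lambda-\sqrt\lambda I)z-f\big\|^2\le\lambda\big(\|W\|_{\rm Fr}^2+\nu(\lambda)\big).$$

*Proof.* (i) The function $a\mapsto\log(1+a)-a/(1+a)$ is increasing and vanishes at $0$. The $o$-th summand of $\nu$ is the derivative of $\lambda\mapsto\lambda\log(1+\mu_o/\lambda)$, whose limits at $0$ and $\infty$ are $0$ and $\mu_o$.

(ii) Put $w=T_\lambda^{-1}f$ and $U=\sqrt\lambda\,T_\lambda^{-1}$. Let $Q$ be the law of $z=w+U\xi$, where $\xi\sim\gamma$. By Cauchy–Schwarz, $ff^\top\preceq\|W\|_{\rm Fr}^2K\preceq\|W\|_{\rm Fr}^2T_\lambda T_\lambda^\top$, so $\|w\|\le\|W\|_{\rm Fr}$. Since $U^\top U=\lambda(K+\lambda I)^{-1}$,

$$2\,\mathrm{KL}(Q\|\gamma)=\|w\|^2+\|U\|_{\rm Fr}^2-N-2\log\det U=\|w\|^2+\nu(\lambda).$$

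Next, $T_\lambda z=f+\sqrt\lambda\,\xi$, and therefore

$$(T_\lambda-\sqrt\lambda I)z-f=\sqrt\lambda\,\big((I-U)\xi-w\big).$$

The mean square of this vector is $\lambda(\|w\|^2+\|I-U\|_{\rm Fr}^2)$. As $U$ is triangular with positive diagonal,

$$\|I-U\|_{\rm Fr}^2=\|U\|_{\rm Fr}^2-N-2\sum_o(U_{oo}-1)\le\|U\|_{\rm Fr}^2-N-2\sum_o\log U_{oo}=\nu(\lambda).\qquad∎$$

*Proof of Theorem A.1.*

**Step 1: a prior on predictable sequences.** Consider tuples $\theta=(k,i,V,z)$, where $k,i\ge0$ are integers, $V$ is an atom of $\Pi$ and $z\in\mathbb R^N$. Under the prior $P$ the four coordinates are independent: $k$ and $i$ have probabilities $2^{-k-1}$ and $2^{-i-1}$, $V\sim\Pi$ and $z\sim\gamma$. With $\lambda=N2^{-i}$, put

$$f^\theta=2^{-k}\Big[(\langle V,A_o\rangle)_o+(T_\lambda-\sqrt\lambda I)z\Big],\qquad F_\theta=\sum_o\epsilon_o\phi_o(f_o^\theta),\qquad\eta_\theta=\frac{2^k}{\sqrt\lambda}.$$

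The prior does not depend on the data. For each fixed $\theta$, the coordinate $f_o^\theta$ is $\mathcal H_{o-1}$-measurable. Successive conditioning, the Lipschitz property and $\cosh a\le e^{a^2/2}$ therefore give, for fixed $\theta,\theta'$,

$$\mathbb E\exp\Big(\eta_\theta(F_{\theta'}-F_\theta)-\frac{\eta_\theta^2}2\|f^{\theta'}-f^\theta\|^2\Big)\le1.$$

Likewise $\mathbb Ee^{\eta F_\theta}\le e^{N\eta^2/2}$ for all real $\eta$. Averaging over a centred Gaussian $\eta$ of variance $1/(2N)$ gives $\mathbb E\exp(F_\theta^2/(4N))\le\sqrt2$.

By Fubini's theorem and Markov's inequality, with probability at least $1-3e^{-u}$ the averages of these two exponentials, over $P\otimes P$ and $P$ respectively, are both at most $e^u$. Fix an outcome in this event and a matrix $M$. The rest of the proof is deterministic.

By (E1) and Jensen's inequality, for any laws $Q,Q'$ under which the terms are integrable,

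$$(\mathbb E_QF_\theta)^2\le4N\big(\mathrm{KL}(Q\|P)+u\big),\tag{A.1}$$

$$\mathbb E_{Q\otimes Q'}\Big[\eta_\theta(F_{\theta'}-F_\theta)-\frac{\eta_\theta^2}2\|f^{\theta'}-f^\theta\|^2\Big]\le\mathrm{KL}(Q\|P)+\mathrm{KL}(Q'\|P)+u.\tag{A.2}$$

**Step 2: a budget for each resolution.** Let $a_j=s_j(M)^2/d$, and for $k\ge0$ put

$$h_k=u+C_1\Big(1+d\sum_j\log(1+4^ka_j)\Big),\qquad H_k=\sum_{k'=0}^k2^{k-k'}h_{k'}.$$

We have $h_{k+1}\le4h_k$ and $H_{k+1}=2H_k+h_{k+1}$. Consequently

$$H_k\ge\max(h_k,2^k),\qquad2H_k\le H_{k+1}\le6H_k.\tag{A.3}$$

Splitting the integral in (2) at the points $4^{-k}$ shows that $\sum_k4^{-k}\log(1+4^ka)\le\frac43g(a)$. Hence

$$\sum_k4^{-k}H_k=2\sum_k4^{-k}h_k\le C\big(\mathcal D(M)+u\big).\tag{A.4}$$

**Step 3: all resolutions share the trace.** Let $i_k$ be the largest integer $i\in[0,H_k]$ with $\nu(N2^{-i})\le H_k$. It exists because $\nu(N)\le1$. Put $\lambda_k=N2^{-i_k}$. Since $H_k$ increases, $\lambda_k$ is nonincreasing. We claim that

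$$\sum_k\lambda_kH_k\le12N.\tag{A.5}$$

If $i_k+1>H_k$, then $\lambda_kH_k\le2NH_k2^{-H_k}\le4N/H_k\le4N2^{-k}$. These indices contribute at most $8N$.

For every other $k$, the maximality of $i_k$ gives $\nu>H_k$ on $(0,\lambda_k/2]$. Because the $H_k$ at least double at each step, these indices contribute at most

$$2\int_0^\infty\sum_kH_k\,\mathbf 1\{H_k<\nu(\lambda)\}\,d\lambda\le4\int_0^\infty\nu(\lambda)\,d\lambda\le4N.$$

This proves (A.5).

**Step 4: chaining.** Let $V_k$ be given by Lemma A.1 for the matrix $2^kM$. Let $Q_k$ fix the first three coordinates of $\theta$ at $(k,i_k,V_k)$, and draw $z$ from the law of Lemma A.2(ii) with $W=2^kM-V_k$ and $\lambda=\lambda_k$. With $f=(\langle M,A_o\rangle)_o$, the two lemmas and (A.3) give

$$\mathrm{KL}(Q_k\|P)\le(k+i_k+2)\log2+h_k+\tfrac12H_k\le4H_k,\qquad\mathbb E_{Q_k}\|f^\theta-f\|^2\le2\cdot4^{-k}\lambda_kH_k.\tag{A.6}$$

Using $\lambda_{k+1}\le\lambda_k$ and $H_{k+1}\le6H_k$, we deduce

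$$\mathbb E_{Q_k\otimes Q_{k+1}}\|f^{\theta'}-f^\theta\|^2\le10\cdot4^{-k}\lambda_kH_k.$$

Under $Q_k$, $\eta_\theta$ is the constant $2^k/\sqrt{\lambda_k}$. Since $u\le H_k$, inequality (A.2) gives

$$\mathbb E_{Q_{k+1}}F_\theta-\mathbb E_{Q_k}F_\theta\le2^{-k}\sqrt{\lambda_k}\,(5+4+24+1)H_k=34\sqrt{\lambda_kH_k}\,\sqrt{4^{-k}H_k}.$$

Inequality (A.1) gives $\mathbb E_{Q_0}F_\theta\le\sqrt{20NH_0}$. Moreover $|F_\theta-F(M)|\le\sqrt N\|f^\theta-f\|$, so (A.5) and (A.6) imply $\mathbb E_{Q_k}F_\theta\to F(M)$. Summing over $k$ and applying Cauchy–Schwarz,

$$F(M)\le\sqrt{20NH_0}+34\Big(\sum_k\lambda_kH_k\Big)^{1/2}\Big(\sum_k4^{-k}H_k\Big)^{1/2}.$$

By (A.4) and (A.5), the right side is at most $C_2\sqrt{N(\mathcal D(M)+u)}$. ∎

## B Proof of Theorem 3.2 and Corollary 3.2

*Proof of Theorem 3.2.* The upper bound follows from Theorem 3.1, since $g$ is increasing.

For the lower bound we may assume $d=d_2$, by transposition. Put $\psi(z)=\min(1,\max(0,z))$ and $l(z,G)=|G-\psi(z)|$. The labels are $G_o=(1+\epsilon_o)/2$, where $\epsilon_o$ is a fresh fair sign drawn after the entry is chosen. Then $L\equiv\frac12$ and

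$$N\big(L(M)-\widehat L(M)\big)=\sum_o\epsilon_o\psi(x_{i_o}^\top My_{j_o})-\frac12\sum_o\epsilon_o.\tag{B.1}$$

Taking $M=0$ and using (E4) gives $\mathfrak G_N(\mathcal K_s)\ge(8N)^{-1/2}$.

We take $X=I$. The rows of $Y$ are the zero vector and the finitely many vectors, all of norm at most one, that can occur below.

**Tests.** A *test* $\tau$ observes a single user–item pair $N_\tau$ times in a row. Let $S_\tau$ be the sum of the corresponding signs. The *outcome* $\beta_\tau$ is the sign of $S_\tau$, or a fresh fair sign if $S_\tau=0$. The item may depend on earlier outcomes, but the order of the tests and the numbers $N_\tau$ are deterministic. The outcomes are therefore independent fair signs, and they are independent of $(|S_\tau|)_\tau$.

Let $R_j=s_j/(C_0\sqrt d)$, where $C_0\ge1$ is chosen below. From the outcomes and some extra fair signs we build $W\in[-1,1]^{\rho\times d}$. Let $M^\circ$ have rows $R_jW_j$ for $j\le\rho$, and zero rows otherwise. Each test will have a deterministic amplitude $\alpha_\tau>0$ such that the prediction $z_\tau$ of $M^\circ$ at that test satisfies

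$$\psi(z_\tau)=0\ \text{ whenever }\beta_\tau=-1,\qquad\mathbb P\big(\psi(z_\tau)\ge\alpha_\tau\big)\ge\tfrac14.\tag{B.2}$$

We describe the tests for user $j$, writing $R=R_j$.

**Case 1: $R\le2$.** Let $q=\lfloor\log_2d\rfloor\ge1$. Take a complete binary tree whose leaves carry the basis vectors $e_1,\dots,e_{2^q}$, and process its internal nodes by increasing height. At a node of height $h$ whose children carry $w'$ and $w''$, test the unit vector $2^{-h/2}(w'+w'')$. If the outcome is $\beta$, the node receives the vector $w'+\beta w''$. Finally, let $W_j$ be the vector at the root multiplied by an extra fair sign.

The map from these $2^q$ signs to the first $2^q$ entries of $W_j$ is a bijection of $\{\pm1\}^{2^q}$. Those entries are thus independent fair signs, and the others are zero.

On the coordinates below a given node, $W_j$ equals $\beta'(w'+\beta w'')$. Here $\beta'$ is the product of the extra sign and some outcomes of ancestors, so it is fair and independent of $\beta$. Therefore

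$$z_\tau=R\,2^{h/2}\,\beta'\,\frac{1+\beta}2,$$

and (B.2) holds with $\alpha_\tau=\min(1,R2^{h/2})$. This user has fewer than $d$ tests, and

$$\sum_\tau\alpha_\tau^2=2^q\sum_{h=1}^q\min(2^{-h},R^2).$$

Suppose that $R^2\ge d^{-3}$. Then $1\le\log_2(8/R^2)\le9q$, so at least $\frac19\log_2(8/R^2)$ of the indices $h\le q$ satisfy $2^{-h}\ge R^2/8$. Also $g(R^2)\le2R^2\log_2(8/R^2)$. It follows that $\sum_\tau\alpha_\tau^2\ge c\,d\,g(R^2)$.

**Case 2: $R>2$.** Let $q=\lfloor\log_2R\rfloor\ge1$ and set $W_{jd}=1$. For each $i<d$ run a binary search starting from $\vartheta_0=0$. For $h=1,\dots,q$, test the item $(e_i-\vartheta_{h-1}e_d)/\sqrt2$, and set $\vartheta_h=\vartheta_{h-1}+\beta2^{-h}$, where $\beta$ is the outcome. Put $W_{ji}=\vartheta_q$.

The prediction $z_\tau=R(\vartheta_q-\vartheta_{h-1})/\sqrt2$ has the sign of $\beta$ and modulus at least $R2^{-q}/\sqrt2\ge\frac12$. So (B.2) holds with $\alpha_\tau=\frac12$. This user has $(d-1)q\le d\,g(s_j^2/d)$ tests, and again

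$$\sum_\tau\alpha_\tau^2=(d-1)q/4\ge c\,d\,g(R^2).$$

**Combining the users.** There are at most $\rho d+\mathcal D_s\le N/2$ tests in total. Let $\Sigma$ be the sum of all the $\alpha_\tau^2$. Users with $R_j^2<d^{-3}$ contribute at most $d^2g(d^{-3})\le C$ to $d\sum_jg(R_j^2)$. By concavity, $g(R_j^2)\ge C_0^{-2}g(s_j^2/d)$. Hence

$$\Sigma\ge c\,\mathcal D_s-C.\tag{B.3}$$

Set $N_\tau=\lfloor N\alpha_\tau^2/\Sigma\rfloor$, and spend any remaining observations on the zero item. Tests with $N_\tau=0$ have $\alpha_\tau^2<\Sigma/N$, so they account for at most half of $\Sigma$. All other tests have $N_\tau\ge N\alpha_\tau^2/(2\Sigma)$.

Apart from some deterministic ones in its last column, $W$ has independent centred entries bounded by one. By (E2), $\mathbb E\|W\|\le C\sqrt d$, with a constant that does not depend on $C_0$. Choose $C_0$ so that the event $E=\{\|W\|\le C_0\sqrt d\}$ has probability at least $\frac78$. On $E$ we have $s_j(M^\circ)\le R_j\|W\|\le s_j$, that is, $M^\circ\in\mathcal K_s$.

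In (B.1), use $M^\circ$ on $E$ and $M=0$ otherwise. By (B.2), $S_\tau\psi(z_\tau)=|S_\tau|\psi(z_\tau)$ and $\mathbb E[\mathbf 1_E\,\psi(z_\tau)]\ge\alpha_\tau/8$. Both $E$ and $z_\tau$ are determined by the outcomes and the extra signs, which are independent of $|S_\tau|$. With (E4), this gives

$$N\,\mathbb E\sup_{\mathcal K_s}(L-\widehat L)\ge\frac18\sum_\tau\alpha_\tau\sqrt{N_\tau/2}\ge\frac1{32}\sqrt{N\Sigma}.$$

Together with (B.3) and the bound $(8N)^{-1/2}$, this proves the theorem. ∎

*Proof of Corollary 3.2.* Write $\zeta_j=s_j(M)/\sqrt d$ and $\zeta=t/\sqrt d$, so that $\sum_j\zeta_j\le\zeta$ on the ball. In each regime we show that $\mathcal D(M)\le CD$, and give a spectrum in the ball with $\mathcal D_s\ge cD$.

- Let $\zeta\le1$. For $a\le1$ we have $a\log(2/a)\le g(a)\le a\log(e^2/a)$. The function $y\mapsto y\log(e^2/y^2)$ increases on $(0,1]$, so $\mathcal D(M)\le d\zeta^2\log(e^2/\zeta^2)$. Take a single singular value equal to $t$.
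- Let $1\le\zeta\le d'$. Then $\mathcal D(M)\le2d\zeta$. Take $\lfloor\zeta\rfloor$ singular values equal to $\sqrt d$.
- Let $\zeta\ge d'$. From $g(a)\le1+2\log(1+\sqrt a)$ and Jensen's inequality, $\mathcal D(M)\le dd'(1+2\log(1+\zeta/d'))$. Take $d'$ singular values equal to $t/d'$.

In each case $\mathcal K_s$ is contained in the ball, and $\rho d\le d+\mathcal D_s$ because $g(1)>1$. Theorems 3.1 and 3.2 now apply. ∎

## C Proof of Proposition 3.3

Fix an atom $V$ of $\Pi$ and an integer $k\ge1$, and let $B=\{M:\|M-V\|_{\rm Fr}^2\le k\}$. For i.i.d. data, symmetrisation and the classical contraction lemma give, for either sign,

$$\mathbb E\sup_B\pm(L-\widehat L)\le\frac{2\sqrt k}N\,\mathbb E\Big\|\sum_o\epsilon_ox_{i_o}y_{j_o}^\top\Big\|_{\rm Fr}\le2\sqrt{k/N}.$$

By McDiarmid's inequality, the supremum exceeds this value by more than $\sqrt{2\log(1/\delta')/N}$ with probability at most $\delta'$. Take a union bound over the sign, $V$ and $k$, with $\delta'=\delta\,\Pi(V)2^{-k-1}$. Given $M$, choose $V$ by Lemma A.1 and $k=\lfloor\|M-V\|_{\rm Fr}^2\rfloor+1$. ∎

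## D Proof of Theorem 3.3

Write $f_o(M)=\phi_o(\langle M,A_o\rangle)$ and $f_0(M)=-\sigma\langle\Xi,M\rangle$. Let $M_*$ be a deterministic minimiser of $\sum_{o=1}^Nf_o$ on $\mathcal K$. Since $M_{o+1}$ minimises $f_0+\dots+f_o$, induction on $N$ gives $\sum_{o=0}^Nf_o(M_{o+1})\le\sum_{o=0}^Nf_o(M)$ for every $M\in\mathcal K$. With (E3), this yields

$$\mathbb E\sum_{o=1}^N\big[f_o(M_{o+1})-f_o(M_*)\big]\le\sigma\,\mathbb E\langle\Xi,M_1-M_*\rangle\le2\sigma\mathcal M\sqrt d.\tag{D.1}$$

It remains to compare $M_o$ with $M_{o+1}$. We may assume $A_o\ne0$. Decompose $\sigma\Xi=hA_o+\Xi^\perp$ with $\Xi^\perp\perp A_o$, and condition on $\Xi^\perp$. Then $h$ is a centred Gaussian with standard deviation $\sigma/\|A_o\|_{\rm Fr}\ge\sigma/(\mathbf{xy})$. Regard $z(h)=\langle M_o,A_o\rangle$ and $\tilde z(h)=\langle M_{o+1},A_o\rangle$ as functions of $h$.

Let $\ell'=\sqrt{\pi/2}\,\ell$. Compare the minimiser $M_{o+1}$ at $h$ with the minimiser $M_o$ at $h+\ell'$, and add the two optimality inequalities. This gives

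$$\ell'\big(\tilde z(h)-z(h+\ell')\big)\le\phi_o(z(h+\ell'))-\phi_o(\tilde z(h))\le\ell\,\big|\tilde z(h)-z(h+\ell')\big|.$$

As $\ell'>\ell$, we obtain $\tilde z(h)\le z(h+\ell')$. Symmetrically, $\tilde z(h)\ge z(h-\ell')$. The same argument with $\phi_o$ replaced by $0$ places $z(h)$ between the same two values.

Let $\Lambda(z)\in[0,v]$ be the variation of $\phi_o$ to the left of $z$ within its interval. Then

$$\mathbb E_h\big[f_o(M_o)-f_o(M_{o+1})\big]\le\mathbb E_h\big[\Lambda(z(h+\ell'))-\Lambda(z(h-\ell'))\big].$$

The right side is at most $v$ times the total variation distance between the laws of $h+\ell'$ and $h-\ell'$. That distance is at most $2\ell'\mathbf{xy}/(\sigma\sqrt{2\pi})=\ell\,\mathbf{xy}/\sigma$. Adding (D.1), the expected regret is at most

$$2\sigma\mathcal M\sqrt d+\frac{N\ell v\,\mathbf{xy}}\sigma=3\sqrt{\ell v\,\mathbf{xy}\mathcal M\sqrt d\,N}.\qquad∎$$

## E Standard facts

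**(E1)** (Donsker–Varadhan.) For probability measures $P,Q$ and a $Q$-integrable function $\Phi$, we have $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\Phi$.

**(E2)** (A special case of Latała's theorem [23].) If a matrix has at most $d$ rows and at most $d$ columns, and its entries are independent, centred and bounded by one, then its expected spectral norm is at most $C\sqrt d$.

**(E3)** (Gordon; see [24, Theorem 7.3.1].) A $d_1\times d_2$ matrix with independent standard Gaussian entries has expected spectral norm at most $\sqrt{d_1}+\sqrt{d_2}$.

**(E4)** (Khintchine's inequality, with Szarek's constant.) A sum of $k$ independent fair signs has expected absolute value at least $\sqrt{k/2}$.
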